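\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\title{Offline advantage learning without a value model\\ needs exponentially many samples in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal advantage function suffices for acting optimally, yet VA-learning and the dueling architecture both model a value function alongside it. \textit{Is the value model necessary?} We show that for offline learning, in the worst case, it is. We consider discounted MDPs with $K$ actions, a large effective horizon $H$ and arbitrarily many states. The data are trajectories of the uniform policy, and the pushforward concentrability coefficient is at most $H^4$. With realizable finite classes for both value and advantage, polynomially many samples are known to suffice. With a realizable advantage class alone, even one with two elements, we prove that $K^H$ transitions are needed at a small constant relative accuracy. We also determine the exponent. For relative accuracy $H^{-O(1)}\le\epsilon\le10^{-6}$ and classes of polynomial log-size, the minimax sample complexity is
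\[
K^{\frac H2\ln\min\{H,1/\epsilon\}+O(H\ln\ln H)}.
\]
\end{abstract}

\section{Introduction}

In the decomposition $Q(x,a)=V(x)+A(x,a)$, only the second term affects decisions. The first term can be much more complicated, since it must account for everything in the state that influences the return, whether or not the agent can act on it. It is therefore attractive to model only the advantage.

\citet{tang2023} took this idea as their starting point. They observed that the advantage has no Bellman recursion of its own, and designed VA-learning, which restores one by learning a value function at the same time. This leaves open whether the value function is needed only for bootstrapping, or whether every efficient method needs it. In a tabular problem a value model costs little, so the question is mainly about large state spaces.

There is a good reason to hope that the value model can be dropped. Let $\mu$ be the behavior policy and let $A^\star_\mu$ be the optimal advantage function, centered under $\mu$. Unrolling the fixed point equation of the VA-learning value update gives
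\[
V^\star(x)=\E_\mu\Big[\sum_{t\ge0}\gamma^t\big(r_t+\max_aA^\star_\mu(x_t,a)\big)\Bigm|x_0=x\Big].
\]
Each candidate advantage thus implies a value function, and behavior trajectories provide unbiased samples of it without importance weights. Moreover, \citet{xie2021} showed how to select among candidate Q-functions with polynomially many samples under pushforward concentrability. It seems that one only has to combine these two facts.

We show that this is impossible, and we quantify the cost. Throughout, the behavior policy is uniform over $K$ actions and $H=1/(1-\gamma)$.

\paragraph{An exponential separation.} Let $H$ be large and allow pushforward concentrability $H^4$. A learner who knows that $A^\star_\mu$ is one of two given functions still needs $K^H$ transitions, in the worst case, to reach relative accuracy $10^{-6}$ (Section~\ref{sec:lower}). This holds for every algorithm and for trajectories of any length. Adding a small realizable value class makes the sample complexity polynomial.

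\paragraph{The exponent.} We give an algorithm that uses only a realizable finite advantage class (Section~\ref{sec:upper}). When the other problem parameters are polynomial in $H$, it matches the lower bound up to a factor $K^{O(H\ln\ln H)}$. At relative accuracy $1/H$, for example, the sample complexity is $K^{(1/2+o(1))H\ln H}$.

\paragraph{A statistical role for the value function.} A value model tells the learner which states must not be pooled. An advantage model can assign the same numbers to states with very different values. Both of our bounds come from determining how much value can be hidden in this way.

\section{Background}\label{sec:background}

We work with an MDP with a finite state space $\X$, actions $\{1,\dots,K\}$ with $K\ge2$, transition kernel $P$, deterministic rewards $r(x,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. A policy $\pi$ is \emph{$\epsilon$-optimal} if $V^\star(\rho)-V^\pi(\rho)\le\epsilon H$. The behavior policy $\mu$ is uniform, and $f(x,\mu)$ denotes the average of $f(x,\cdot)$. The targets of VA-learning for control are
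\[
V^\star_\mu(x)=Q^\star(x,\mu),\qquad A^\star_\mu(x,a)=Q^\star(x,a)-V^\star_\mu(x).
\]
Let $\nu$ be a stationary state distribution of $\mu$ with full support.

\begin{assumption}[Pushforward concentrability]\label{as:cover}
For all $x,a,x'$, we have $P(x'|x,a)\le C\nu(x')$ and $\rho(x')\le C\nu(x')$.
\end{assumption}

\begin{assumption}[Advantage realizability]\label{as:real}
The learner is given a class $\F$ with $A^\star_\mu\in\F$ and $|\F|\le M$.
\end{assumption}

The learner knows everything except $P$ and $\nu$. It fixes trajectory lengths that sum to at most $n$, receives independent trajectories of $\mu$ with these lengths started from $\nu$, and outputs a stationary policy. This includes both $n$ independent transitions and one long trajectory. Let $n^\star=n^\star(H,K,C,M,\epsilon)$ be the least $n$ for which some learner is $\epsilon$-optimal with probability at least $2/3$ on every instance satisfying both assumptions, whatever the size of $\X$.

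\paragraph{Learning with a value model.} Theorem~2 of \citet{xie2021} states the following in our notation. Suppose that Assumption~\ref{as:cover} holds and that a finite class $\mathcal Q$ of $[0,H]$-valued functions contains $Q^\star$. Then their algorithm BVFT is $\epsilon$-optimal with probability $1-\delta$, given
\begin{equation}\label{eq:bvft}
\widetilde O\big(C^2K^2H^8\epsilon^{-4}\ln(|\mathcal Q|/\delta)\big)
\end{equation}
independent transitions. If the learner has $\F$ and also a class $\mathcal V\ni V^\star_\mu$, this applies to the clipped sums $V+f$, with $|\mathcal Q|\le|\mathcal V|M$.

\section{Learning advantages without a value model}\label{sec:lower}

Our main result describes what becomes of Eqn~\eqref{eq:bvft} when $\mathcal V$ is removed.

\begin{theorem}[\textbf{Sample complexity of advantage-only learning}]\label{thm:main}
Fix $c_1\ge4$. For all sufficiently large $H$, and all $K\ge2$, $H^4\le C\le H^{c_1}$, $2\le M\le\exp(H^{c_1})$ and $H^{-c_1}\le\epsilon\le10^{-6}$, we have $n^\star\ge K^H$ and
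\[
\log_Kn^\star=\frac H2\ln\min\Big\{H,\frac1\epsilon\Big\}+O(H\ln\ln H).
\]
The implied constant depends only on $c_1$.
\end{theorem}

The first term dominates whenever $1/\epsilon$ grows faster than every power of $\ln H$. The theorem follows by combining Theorems~\ref{thm:lower} and~\ref{thm:upper} below.

\subsection{Why an advantage model is not enough}

We first describe the mechanism informally.

\paragraph{An illustrative example.} Consider a corridor of $L$ steps and an unknown sign $\theta$. The state holds two signs $(o,s)$, and the part of its value that depends on $\theta$ is proportional to $\theta(o+s)$. The optimal action keeps the signs. Any other action shifts the register from $(o,s)$ to $(s,0)$, and so gives up $\theta o$. The advantage therefore depends on $o$ but not on $s$. In a large state space, $s$ is then hidden from the learner.

At the end of the corridor the value has to be paid out. The hidden part $\theta s$ is paid as reward. Almost all recorded trajectories that still carry a hidden sign obtained it from an occasional random refresh of the register, so this reward looks like noise. The visible part $\theta o$ cannot be paid as reward, since that would reveal $\theta$. Instead we restart the corridor at $(o,o)$, which is worth $2\theta o$. The factor $2$ compensates for a discount of $\gamma^L=1/2$, so we can afford $L\approx H\ln2$.

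The reward reveals $\theta$ only if the correlation $s=o$ at the entrance survives to the exit. Under $\mu$, this has probability at most $K^{-L}$.

\paragraph{How much value can be hidden?} If the entrance is worth $\Lambda$ times its visible part, we can afford $L\approx H\ln\Lambda$. A longer register achieves this, but its concentrability coefficient is exponential in $\Lambda$. We use instead a single hidden sign that biases $\ell^2$ steps of a random walk by about $1/\ell$ each. This gives $\Lambda\asymp\ell$ with $O(\ell^3)$ states. The behavior policy must finish the walk well inside the corridor, which limits $\ell^2$ to about $H$. The gap that the learner must resolve is a fraction of order $1/\ell^2$ of the value range, which limits $\ell^2$ to about $1/\epsilon$. These two limits give the exponent in Theorem~\ref{thm:main}.

\subsection{The lower bound}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
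There are absolute constants $H_0,c_0$ such that for $H\ge H_0$, $K\ge2$, $C\ge H^4$, $M\ge2$ and $0<\epsilon\le10^{-6}$,
\[
\log_Kn^\star\ge\max\Big\{H,\ \frac H2\ln\min\Big\{\frac H{\ln H},\frac1\epsilon\Big\}-c_0H\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard MDPs are indexed by the sign $\theta$ and by a table $\psi$ that assigns hidden signs to states. Their advantage function depends only on $\theta$, and an optimal action is known at every state but one.

The bound covers algorithms that fit a value network of their own choosing. What helps is a \emph{correct} value model. Given the two value functions that correspond to the true $\psi$ and $\theta=\pm1$, BVFT solves the problem with polynomially many samples.

The difficulty also appears in policy evaluation. In the hard MDPs, $A^\star_\mu$ equals the centered advantage of the policy that always plays action $1$. Deciding which of two functions is the advantage of this known policy is subject to the same bound.

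\section{An advantage tournament}\label{sec:upper}

We now give a matching algorithm. For $f\in\F$, let $\pi_f$ be a fixed deterministic greedy policy, and let
\[
\Delta_f(x,a)=\max_{a'}f(x,a')-f(x,a).
\]
Write $f^\star=A^\star_\mu$ and $\Delta^\star=\Delta_{f^\star}=V^\star-Q^\star$. We discard every $f$ for which $\Delta_f$ exceeds $H$ somewhere. Define the \emph{corrected return}
\[
G^f_k=\sum_{t\ge k}\gamma^{t-k}\big(r_t+\Delta_f(x_t,a_t)\big)\in[0,2H^2].
\]
Since $r+\Delta^\star=V^\star-\gamma PV^\star$, the conditional mean of $G_k^{f^\star}$ given the history up to $x_k$ is $V^\star(x_k)$ under \emph{every} policy. The algorithm checks this invariance.

For a deterministic, possibly history-dependent policy $\sigma$, let
\[
R^\sigma_k=K^L\,\I[a_k,\dots,a_{k+L-1}\text{ agree with }\sigma].
\]
A \emph{test} is a triple $(k,\phi,\sigma)$, where $\phi\ge0$ is a function of $x_0,\dots,x_k$. Its statistic for $f$ is
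\begin{equation}\label{eq:stat}
\phi\cdot(R^\sigma_k-1)\,G^f_k,
\end{equation}
which has mean zero when $f=f^\star$. The variance scales with $K^L$, so the task is to find tests that work with a short window $L$.

\paragraph{Parameters.} Let $\bar\epsilon=\max\{\epsilon,1/H\}$, and set
\[
\lambda=\lceil\log_2(2C)\rceil,\quad J=\lceil2H\rceil,\quad \vartheta_0=\frac{\sqrt{\bar\epsilon}}8,\quad b_0=\frac{\epsilon H}{16\lambda},\quad \eta=\frac{b_0}{24CHe^H}.
\]
Let $L$ be the least integer with $\gamma^L\le\sqrt{\bar\epsilon}/(64\lambda)$. Let $\mathcal B=\{b_0,2b_0,4b_0,\dots\}\cap[0,2H^2]$.

\paragraph{Tests of $f$ against a rival $f'$.} Put $d=\Delta_f-\Delta_{f'}$ and $d_\mu(x)=d(x,\mu)$. For $b\in\mathcal B$ and $\vartheta=\pm\vartheta_0$, let $\bar d$ be $d_\mu$ clipped to $[-2b,2b]$, and define
\begin{equation}\label{eq:weights}
\zeta_k=\frac{\gamma^k\bar d(x_k)}b,\qquad y_k=\vartheta\zeta_k-2\vartheta^2|\zeta_k|,\qquad \phi_0=1,\qquad \phi_{k+1}=\frac{\phi_k}{1-y_k}.
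\end{equation}
We have $|y_k|\le2\vartheta_0|\zeta_k|\le\gamma^k/2$, and hence $0<\phi_k\le e^H$. There are two kinds of tests.
\begin{enumerate}
\item[(T1)] All $(k,\phi,\sigma)$ where $0\le k\le J$, $\sigma\in\{\pi_f,\pi_{f'}\}$, and $\phi$ is one of
\[
\I[d_\mu(x_0)>2b],\quad \I[d_\mu(x_0)<-2b],\quad \phi_k,\quad (\phi_{k+1}-\phi_k)_+,\quad (\phi_k-\phi_{k+1})_+
\]
for some $b$ and $\vartheta$ as above.
\item[(T2)] All $(0,1,\sigma_u)$ with $u\in\{0,2b_0,4b_0,\dots,2\lambda b_0\}$. At time $t$, the policy $\sigma_u$ follows $\pi_f$ if $\sum_{j\le t}\gamma^j\Delta_{f'}(x_j,\pi_f(x_j))\le u$, and follows $\pi_{f'}$ otherwise.
\end{enumerate}

\begin{algorithm}[h]
\caption{Advantage tournament}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1.} Obtain $N$ behavior trajectories of length $T=J+L+\lceil H\ln(8H^2e^H/\eta)\rceil$.
\STATE \textbf{Step 2.} For all $f,f'\in\F$ and every test of $f$ against $f'$, average the statistic in Eqn~\eqref{eq:stat} over the trajectories, truncating returns at time $T$.
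\STATE \textbf{Step 3.} Select any $f$ whose averages all lie in $[-\eta,\eta]$, or an arbitrary $f$ if there is none. Return $\pi_f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
Let Assumptions~\ref{as:cover} and~\ref{as:real} hold, and let $\epsilon,\delta\in(0,1)$. With a suitable $N$, Algorithm~\ref{alg} is $\epsilon$-optimal with probability at least $1-\delta$ and uses at most
\[
K^Le^{4H}\,\mathrm{poly}(H,C,1/\epsilon)\,\ln(2M/\delta)
\]
transitions, where $L\le1+\frac H2\ln\min\{H,1/\epsilon\}+H\ln(64\lambda)$.
\end{theorem}

\begin{proof}[Proof sketch]
Let $\beta$ be the largest error of the value function implied by $f$, averaged over one transition. The tests show that averages of this error under the weights $\phi$ are at most about $b=\gamma^L\beta$. The sum $\sum_t\gamma^td_\mu(x_t)$ then concentrates like a martingale with variance of order $\min\{b^2H,bH\}$. By coverage, its mean after any transition is at most a logarithmic factor times the standard deviation. This gives $\beta\lesssim\lambda\min\{b\sqrt H,\sqrt{bH}\}$, which forces $b\le b_0$ for our choice of $L$. The tests (T2) turn this into a bound on the loss of $\pi_f$. The full proof is in Appendix~\ref{app:upper}.
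\end{proof}

In the range of Theorem~\ref{thm:main}, we have $H\ln(64\lambda)=O(H\ln\ln H)$, and all factors other than $K^L$ are $K^{O(H)}$. Together with Theorem~\ref{thm:lower}, this proves Theorem~\ref{thm:main}.

\section{Discussion of prior work}

\paragraph{Value and advantage decompositions.} Advantage updating \citep{baird1993}, the dueling architecture \citep{wang2016} and VA-learning \citep{tang2023} all maintain a value function. Recent analyses \citep{daley2025,lee2026,saha2026} study the dynamics of such updates, mainly in the tabular case. Our results concern the information carried by the two models. The polynomial guarantee in Eqn~\eqref{eq:bvft} belongs to BVFT, and we do not claim it for the VA-learning updates.

\paragraph{Direct estimation of advantages.} The invariance of the corrected return underlies regret-based estimation and G-estimation of treatment regimes \citep{murphy2003,robins2004}. Direct advantage estimation \citep{pan2022} uses a related identity on-policy, and its off-policy extension \citep{pan2024} also models the effect of transition noise. \citet{shi2024} and \citet{cao2024} estimate action contrasts offline, under conditions on the accuracy of nuisance estimates such as Q-functions. Theorem~\ref{thm:lower} shows that a correct contrast model, a known behavior policy and polynomial coverage do not by themselves give a guarantee polynomial in the horizon.

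\paragraph{Lower bounds for offline RL.} The closest results are those of \citet{foster2022} and \citet{jia2024}. They prove hardness under ordinary concentrability, the latter for policy evaluation from trajectories. \citet{liu2026} prove hardness under partial coverage. These bounds hold even when the whole Q-function is realizable, so they do not separate advantage models from Q-function models. Ours holds under the stronger coverage condition for which Q-function realizability suffices. We borrow from the first two works the device of hiding latent states in a large random state space, and from \citet{jia2024} the use of long stretches in which the behavior policy erases information. The new ingredient is a process in which the hidden variable changes the value substantially while cancelling from every advantage.

\paragraph{Tournaments and importance sampling.} Building tests from pairs of candidates is the idea of \citet{xie2021}. Reusing uniformly random trajectories at a cost exponential in their length goes back to \citet{kearns1999}. Plain truncation needs a window of about $H\ln(1/\epsilon)$. To leading order, an advantage model halves this window and caps it at $\frac12H\ln H$. We also use classical probabilistic ideas. The hidden walk is a Doob transform, and its filter is an intertwining in the sense of \citet{rogers1981}. Lemmas~\ref{lem:moment} and~\ref{lem:policy} adapt compensated exponentials \citep{freedman1975} and the John--Nirenberg stopping argument \citep{garsia1973}.

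\section{Conclusion}

The value function in VA-learning was introduced to make bootstrapping possible. We have shown that in offline learning a value model also carries information that is, in the worst case, exponentially expensive to replace. For uniform behavior and polynomial pushforward concentrability of at least $H^4$, we have determined the exponent up to $O(H\ln\ln H)$. At constant accuracy this leaves a factor $\ln\ln H$ between the two exponents. The lower bound needs a concentrability coefficient that grows with $H$, and the upper bound assumes exact realizability and enumerates the class.

\newpage
\appendix
\section*{\centering APPENDICES}

\section{Proof of the lower bound}\label{app:lower}

Notation introduced in this appendix is local to it. Set
\[
\ell=\Big\lfloor\sqrt{\min\{1/(3\epsilon),\,H/\ln H\}}\Big\rfloor,\qquad m=\ell^2,\qquad \omega=\frac{\pi}{4\ell}.
\]
We take $H_0$ large enough that $\gamma\ge0.9$ and $\ell\ge577$, and enlarge it below as needed.

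\subsection{A random walk with a hidden sign}

A \emph{walk state} is $w=(k,p,o,s)$. It consists of a countdown $k\in\{0,\dots,m\}$, a position $p\in\mathbb Z/8\ell\mathbb Z$, the last step $o\in\{\pm1\}$ and a hidden sign $s\in\{\pm1\}$. Its \emph{label} is $(k,p,o)$. Define
\[
g_k(p)=\tfrac12\cos^k(\omega)\sin(\omega p),\qquad u_k(p)=\tfrac k2\sin(\omega)\cos^{k-1}(\omega)\cos(\omega p).
\]
For $k\ge1$, the addition formulas give
\begin{equation}\label{eq:trig}
g_k(p)=\frac12\sum_{o'=\pm1}g_{k-1}(p+o'),\qquad
u_k(p)=\frac12\sum_{o'=\pm1}\big[o'g_{k-1}(p+o')+u_{k-1}(p+o')\big].
\end{equation}
Let $S$ be the following Markov kernel. If $k=0$, the state stays fixed. If $k\ge1$, then for $o'=\pm1$ it moves to $(k-1,p+o',o',s)$ with probability
\[
\frac{1+sg_{k-1}(p+o')}{2(1+sg_k(p))}.
\]
These probabilities are positive and sum to one by Eqn~\eqref{eq:trig}. Put
\[
h(w)=\frac{s\,u_k(p)}{1+sg_k(p)},\qquad v(w)=o+h(w),\qquad \Lambda=1+u_m(0),
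\]
and let $w_o=(m,0,o,o)$ for $o=\pm1$. Given a label, call the law of $s$ \emph{calibrated} if it is $\Prob(s)=(1+sg_k(p))/2$.

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item[(a)] $v-Sv=o\,\I[k\ge1]$ and $|h|\le k$.
\item[(b)] If $s$ is calibrated, then $\E h=0$. After one step of $S$, the law of $s$ given the new label is again calibrated.
\item[(c)] $v(w_o)=o\Lambda$ and $\ell/5\le\Lambda\le\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $k\ge1$, Eqn~\eqref{eq:trig} gives
\[
Sv(w)=\frac{\sum_{o'}\big[o'(1+sg_{k-1}(p+o'))+s\,u_{k-1}(p+o')\big]}{2(1+sg_k(p))}=h(w).
\]
For $k=0$ we have $Sv=v$. The bound on $h$ follows from $|u_k|\le k/2$ and $|g_k|\le1/2$.

(b) We have $\E h=\sum_ss\,u_k(p)/2=0$. For $k\ge1$, the joint probability of $(s,o')$ is $(1+sg_{k-1}(p+o'))/4$. So $o'$ is uniform, and $s$ is calibrated given $o'$. For $k=0$ nothing changes.

(c) The first claim holds because $g_m(0)=0$. Concavity gives $\sin\omega\ge1/(\sqrt2\ell)$, and $\cos^{m-1}\omega\ge1-m\omega^2/2\ge0.69$. Hence $\ell/5\le u_m(0)\le\pi\ell/8$.
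\end{proof}

Let $\xi$ be the law with a uniform label and a calibrated sign. Then $\xi(w)\ge1/(64\ell(m+1))\ge1/(128\ell^3)$ for every $w$.

\subsection{The latent MDP}

Let $L$ be the largest integer with $\gamma^L\Lambda\ge20$. Since $1/H\le\ln(1/\gamma)\le1/(H-1)$,
\begin{equation}\label{eq:L}
(H-1)\ln(\ell/100)-1\le L\le H\ln\ell.
\end{equation}
In particular, $L\ge1.7H\ge m$. Define
\[
\bar\gamma=\gamma\Big(1-\frac1L\Big),\qquad \kappa=\frac{1+\gamma}{\gamma^2\bar\gamma^L\Lambda},\qquad c=\frac{\gamma}{6m(1-\gamma^2)}.
\]
From $1/4\le(1-1/L)^L\le1/e$ and $20\le\gamma^L\Lambda<20/\gamma$, we get $5\le\bar\gamma^L\Lambda\le9$. It follows that $1/5\le\kappa\le1/2$.

For $\theta\in\{\pm1\}$, the latent MDP has three kinds of states:
\begin{itemize}
\item a start state $\circ$, on which $\rho$ is concentrated;
\item corridor states $(t,w)$ in layers $t=0,\dots,L$, where layer $0$ contains only $w_{+1}$ and $w_{-1}$, and the other layers contain all walk states;
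\item payout states $(q,o)$, with a coin $q\in\{0,1\}$ and a sign $o\in\{\pm1\}$.
\end{itemize}
The reward is $q$ in a payout state and $0$ elsewhere. The transitions are as follows.
\begin{itemize}
\item From $\circ$, action $1$ leads to $(0,w_{+1})$ and every other action leads to $(0,w_{-1})$.
\item From $(t,w)$ with $t<L$, the next state is $(t+1,w')$. With probability $1/L$ there is a \emph{refresh}, and $w'\sim\xi$. Otherwise $w'=w$ under action $1$, and $w'\sim S(w,\cdot)$ under every other action.
\item From $(L,w)$, every action leads to $(q,o)$, where $o$ is the last step recorded in $w$ and
\begin{equation}\label{eq:coin}
\Prob(q=1)=\frac13+\frac{k+\theta h(w)}{6m}\in\Big[\frac13,\frac23\Big].
\end{equation}
\item From $(q,o)$, under every action, the state stays fixed with probability $\gamma$. It moves to $(0,w_o)$ with probability $(1-\gamma)\kappa$, and to $\circ$ otherwise.
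\end{itemize}
Only Eqn~\eqref{eq:coin} depends on $\theta$. The label of a latent state is the state with $s$ deleted, if it has one. States outside layers $1,\dots,L$ are determined by their labels.

\begin{lemma}[\textbf{The advantage ignores the hidden sign}]\label{lem:adv}
For $a\ne1$ and $t<L$,
\begin{align*}
Q^\star((t,w),1)-Q^\star((t,w),a)&=c\bar\gamma^{L-t}(1+\theta o)\,\I[k\ge1],\\
Q^\star(\circ,1)-Q^\star(\circ,a)&=2\theta\gamma c\bar\gamma^L\Lambda.
\end{align*}
In all other states, all actions have the same value. Moreover, $2\gamma c\bar\gamma^L\Lambda>2\epsilon H$.
\end{lemma}

\begin{proof}
Consider the closed set of functions of the form
\[
V(t,w)=B_t+c\bar\gamma^{L-t}\big(k+\theta v(w)\big),\qquad
V(q,o)=B'+\frac q{1-\gamma^2}+\frac{\theta co}\gamma,\qquad V(\circ)=B'',
\]
where $B_t,B',B''$ are arbitrary constants. We check that the Bellman optimality operator preserves this set.

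At $(t,w)$ with $t<L$, the back-up for action $1$ is $c\bar\gamma^{L-t}(k+\theta v(w))$ plus a term that depends only on $t$. By Lemma~\ref{lem:walk}(a), the back-up for any other action is smaller by $c\bar\gamma^{L-t}(1+\theta o)\I[k\ge1]\ge0$.

At $(L,w)$, the back-up is a constant plus
\[
\frac\gamma{1-\gamma^2}\cdot\frac{k+\theta h(w)}{6m}+\theta co=c\big(k+\theta v(w)\big).
\]
At $(q,o)$, the back-up is affine in $q$ and $o$. The coefficient of $q$ is $1+\gamma^2/(1-\gamma^2)=1/(1-\gamma^2)$. The coefficient of $o$ is
\[
\theta c\big[\gamma+\gamma(1-\gamma)\kappa\bar\gamma^L\Lambda\big]=\theta c/\gamma.
\]
There is nothing to check at $\circ$.

The set therefore contains the fixed point $V^\star$, which gives the stated differences. Finally,
\[
2\gamma c\bar\gamma^L\Lambda\ge\frac{10\gamma^2H}{6m(1+\gamma)}>\frac{2H}{3m}\ge2\epsilon H.\qedhere
\]
\end{proof}

The evaluation operator of the policy that always plays action $1$ preserves the same set. That policy thus has the same centered advantage, as stated after Theorem~\ref{thm:lower}.

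\begin{lemma}[\textbf{Coverage}]\label{lem:cover}
Under $\mu$, the latent chain has a unique stationary distribution. It gives every state mass at least $H^{-4}$.
\end{lemma}

\begin{proof}
The chain is irreducible. By flow balance, all layers have the same mass $\alpha$, the payout states have total mass $H\alpha$, and $\circ$ has mass $(1-\kappa)\alpha\ge\alpha/2$. Thus $\alpha\ge1/(L+H+2)$.

Refreshes give each state in layers $1,\dots,L$ mass at least $\alpha/(128\ell^3L)$. They also give each value of $o$ mass at least $\alpha/(2L)$ in layer $L$. Each payout state therefore has mass at least $H\alpha/(6L)$, and each state in layer $0$ has mass at least $\kappa\alpha/(2L)$. All masses are at least the reciprocal of
\[
128\ell^3L(L+H+2)=O\big(H^{7/2}\sqrt{\ln H}\big),
\]
which is at most $H^4$ for large $H$.
\end{proof}

\subsection{Indistinguishability}

A \emph{pass} is a traversal of layers $0,\dots,L$. Call it \emph{revealing} if fewer than $m$ of its $L$ actions differ from $1$. A union bound over sets of $m$ positions shows that under $\mu$ this has probability at most
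\[
\delta_0=L^mK^{m-L}.
\]

\begin{lemma}\label{lem:tv}
Consider independent stationary trajectories with $n$ transitions in total. The laws of their labels and actions under $\theta=+1$ and $\theta=-1$ are within total variation distance $2n\delta_0$.
\end{lemma}

\begin{proof}
It suffices to treat one trajectory $x_0,\dots,x_T$ with $T\ge1$. Embed it in a two-sided stationary process, and extend it back to the last visit to layer $0$ at or before time $0$. Let $\mathcal O$ consist of the actions, the refresh times and the labels of the extended trajectory, with the coins $q$ erased. The coins do not influence any other coordinate. The chain without them therefore has a kernel and a stationary law that do not depend on $\theta$. Hence the law of $\mathcal O$ does not depend on $\theta$.

The probability of an extended path is the stationary mass of its first state times a product of transition probabilities. Each pass starts at a state determined by its label. Apart from its coin, a pass affects the future only through the sign $o$ in its final label. The product thus factorizes over passes. Given $\mathcal O$, the coins are independent, and a pass that ends at $w$ has a coin with mean
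\[
\frac13+\frac{k+\theta\,\E[h(w)\mid\mathcal O]}{6m}.
\]

Suppose that the pass is not revealing. If it has no refresh, it ends with $k=0$, so $h(w)=0$. If it has a refresh, then $s$ is calibrated just after the last one. It remains calibrated, given the observations so far, at each later step: action $1$ changes nothing, and Lemma~\ref{lem:walk}(b) covers the other actions. So $\E[h(w)\mid\mathcal O]=0$ in both cases.

We can therefore couple the two label sequences so that they agree, unless some $x_t$ with $0\le t\le T$ is a payout state whose preceding pass was revealing. For fixed $t$, sum over the number $j$ of steps already spent in that payout state. The probability of this event is at most $\sum_{j\ge0}\alpha\delta_0\gamma^j=H\alpha\delta_0\le\delta_0$. A union bound gives $(T+1)\delta_0\le2T\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a learner succeeds with $n$ transitions, and let $D=48n^2$. Replace the states in layers $1,\dots,L$ by pairs consisting of a label and an index $i\in\{1,\dots,2D\}$. Let $\psi:\{1,\dots,2D\}\to\{\pm1\}$ take each value $D$ times. Define an MDP $\mathcal M_{\theta,\psi}$ in which a state with index $i$ behaves as the latent state with $s=\psi(i)$. On entering a latent state with sign $s$ in these layers, the index is drawn uniformly from $\psi^{-1}(s)$.

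The Q-functions are those of the latent MDP. By Lemma~\ref{lem:adv}, $A^\star_\mu$ is a function $f_\theta$ that does not depend on $\psi$, so Assumption~\ref{as:real} holds with $\F=\{f_{+1},f_{-1}\}$. Splitting a state divides its incoming transition probabilities and its stationary mass by the same number $D$. By Lemma~\ref{lem:cover}, Assumption~\ref{as:cover} holds with $C=H^4$. The state space, the rewards and $\rho$ are common to all $\mathcal M_{\theta,\psi}$.

Draw $\psi$ uniformly and condition on the latent trajectories, which are independent of $\psi$. At most $2n$ indices are observed, and two of them coincide with probability at most $2n^2/D=1/24$. Their joint law is invariant under permutations of $\{1,\dots,2D\}$. Given that they are distinct, they are thus uniform among distinct tuples, whatever the hidden signs are.

So for each $\theta$, the data are within total variation $1/24$ of the labels and actions equipped with uniformly random distinct indices. Rewards are functions of the labels. By Lemma~\ref{lem:tv}, the two data distributions are within $2n\delta_0+1/12$ of each other.

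By Lemma~\ref{lem:adv}, an $\epsilon$-optimal policy plays action $1$ at $\circ$ with probability above $1/2$ if $\theta=+1$, and below $1/2$ if $\theta=-1$. The learner therefore identifies $\theta$ with probability at least $2/3$, which requires total variation at least $1/3$. Hence $n\ge1/(8\delta_0)$, and
\[
\log_Kn\ge L-m(1+\log_2L)-3.
\]
Since $m\le H/\ln H$ and $L\le H\ln H$, the subtracted terms are $O(H)$. Eqn~\eqref{eq:L} gives $L\ge H\ln\ell-O(H)$, which proves the second bound of the theorem.

For $\epsilon=10^{-6}$, the number $m$ is a constant, and the right side is at least $1.7H-O(\ln H)\ge H$. The first bound follows because $n^\star$ cannot decrease when $\epsilon$ decreases.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

We return to the notation of Section~\ref{sec:upper}. The symbol $\E$ refers to an infinite behavior trajectory started from $\nu$, and $\E_z$ to one started from $z$. A superscript indicates another policy.

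\subsection{What the tests guarantee}

We have $0\le\phi\le e^H$, $|R^\sigma_k-1|\le K^L$, $\E(R^\sigma_k-1)^2\le K^L$ and $\E|R^\sigma_k-1|\le2$. Truncation therefore changes the mean of a statistic by at most $4H^2e^H\gamma^{T-J}\le\eta/2$. Each truncated statistic has magnitude at most $2H^2e^HK^L$ and variance at most $4H^4e^{2H}K^L$. There are $M'=O(M^2(J|\mathcal B|+\lambda))$ statistics. By Bernstein's inequality,
\[
N=O\big(K^Le^{2H}H^4\eta^{-2}\ln(2M'/\delta)\big)
\]
trajectories ensure that, with probability at least $1-\delta$, every empirical average is within $\eta$ of the untruncated mean. Since $\eta^{-1}=384C\lambda e^H/\epsilon$, the number $NT$ is as claimed in Theorem~\ref{thm:upper}. The bound on $L$ follows from $\gamma\le e^{-1/H}$.

We work on this event. Then $f^\star$ is eligible in Step~3, so the selected $f$ has all its means in $[-2\eta,2\eta]$. From now on we use only the tests of $f$ against $f'=f^\star$. Thus $d=\Delta_f-\Delta^\star$. Define
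\[
D_k=\sum_{t\ge k}\gamma^{t-k}d(x_t,a_t),\qquad W(x)=\E[D_0\mid x_0=x],\qquad
\beta=\max_{x,a}\Big|\sum_{x'}P(x'|x,a)W(x')\Big|.
\]
Write $W_k=W(x_k)$. We have $\beta\le H^2$ and
\begin{equation}\label{eq:poisson}
d_\mu(x_k)=W_k-\gamma\,\E[W_{k+1}\mid x_0,\dots,x_k].
\end{equation}
Since $D_k=G^f_k-G^{f^\star}_k$ and the statistic for $f^\star$ has mean zero, every test satisfies
\begin{equation}\label{eq:pass}
\big|\E[\phi\,(R^\sigma_k-1)D_k]\big|\le2\eta.
\end{equation}
Let $b$ be the smallest element of $\mathcal B$ with $b\ge\gamma^L\beta$. We use Eqn~\eqref{eq:weights} with this $b$.

\begin{lemma}\label{lem:visible}
For every test $(k,\phi,\sigma)$ in \textup{(T1)}, we have $|\E[\phi W_k]|\le b\,\E\phi+2\eta$. Moreover, $\E|d_\mu(x_0)-\bar d(x_0)|\le8\eta$.
\end{lemma}

\begin{proof}
The weight $R^\sigma_k$ replaces $\mu$ by $\sigma$ for $L\ge1$ steps. Hence, for stationary $\sigma$,
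\[
\E[R^\sigma_kD_k\mid x_0,\dots,x_{k-1},\,x_k=x]=\E^\sigma\Big[\sum_{t<L}\gamma^td(x_t,a_t)+\gamma^LW_L\Bigm|x_0=x\Big].
\]
The last term contributes at most $\gamma^L\beta\le b$ in absolute value. Along $\pi_f$ we have $d=-\Delta^\star\le0$, so the right side is at most $b$. Along $\pi_{f^\star}$ we have $d=\Delta_f\ge0$, so it is at least $-b$. Since $\E[\phi D_k]=\E[\phi W_k]$, Eqn~\eqref{eq:pass} gives the first claim.

Apply this claim with $\phi=\I[d_\mu(x_0)>2b]$ at $k=0$ and $k=1$. By Eqn~\eqref{eq:poisson}, $\E(d_\mu(x_0)-2b)_+\le4\eta$. The lower tail is symmetric.
\end{proof}

\subsection{Bounding the hidden error}

\begin{lemma}\label{lem:moment}
For both signs of $\vartheta$, we have $\E\phi_J\le2$.
\end{lemma}

\begin{proof}
The weight $\phi_{k+1}$ is a function of $x_0,\dots,x_k$. Eqn~\eqref{eq:poisson} and summation by parts give
\[
\sum_{k<J}\gamma^k\E[\phi_{k+1}d_\mu(x_k)]=\E W_0+\sum_{k<J}\gamma^k\E[(\phi_{k+1}-\phi_k)W_k]-\gamma^J\E[\phi_JW_J].
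\]
Split each increment into its positive and negative parts, and apply Lemma~\ref{lem:visible} to every term on the right. The additive errors total at most $(4J+4)\eta\le16H\eta$. By stationarity, replacing $d_\mu$ by $\bar d$ on the left costs at most $8He^H\eta$. Together these errors are at most $24He^H\eta\le b$. Dividing by $b$, we obtain
\[
\Big|\sum_{k<J}\E[\phi_{k+1}\zeta_k]\Big|\le2+\E\phi_J+\sum_{k<J}\E|\phi_{k+1}-\phi_k|.
\]
By construction, $\phi_{k+1}-\phi_k=\phi_{k+1}y_k$ and $|y_k|\le2\vartheta_0|\zeta_k|$. Therefore
\[
\E\phi_J-1=\vartheta\sum_{k<J}\E[\phi_{k+1}\zeta_k]-2\vartheta_0^2\sum_{k<J}\E[\phi_{k+1}|\zeta_k|]\le\vartheta_0\,(2+\E\phi_J).
\]
Since $\vartheta_0\le1/8$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:beta}
We have $\gamma^L\beta\le b_0$.
\end{lemma}

\begin{proof}
Suppose not. Then, by the choice of $b$ and $L$,
\begin{equation}\label{eq:b}
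b_0<b<2\gamma^L\beta\le\frac{\sqrt{\bar\epsilon}}{32\lambda}\,\beta.
\end{equation}
Let $z=P(\cdot|x,a)$ attain $|\E_zW_0|=\beta$. Since $z\le C\nu$ and $\ln\phi_J\ge\sum_{k<J}y_k$, Jensen's inequality and Lemma~\ref{lem:moment} give
\[
\E_z\sum_{k<J}y_k\le\ln\E_z\phi_J\le\ln(2C)\le\lambda.
\]
Let $\Gamma=\E_z\sum_{k<J}\gamma^k|\bar d(x_k)|$. Using both signs of $\vartheta$, we obtain
\[
\Big|\E_z\sum_{k<J}\gamma^k\bar d(x_k)\Big|\le\frac{b\lambda}{\vartheta_0}+2\vartheta_0\Gamma.
\]
Next, $\E_zW_0=\E_z\sum_{k<J}\gamma^kd_\mu(x_k)+\gamma^J\E_zW_J$. Replacing $d_\mu$ by $\bar d$ here costs at most $8CH\eta\le b$. The last term has magnitude at most $e^{-2}\beta\le\beta/7$. By Eqn~\eqref{eq:b},
\[
\beta\le\frac{b\lambda}{\vartheta_0}+2\vartheta_0\Gamma+b+\frac\beta7\le\Big(\frac14+\frac1{32}+\frac17\Big)\beta+2\vartheta_0\Gamma.
\]
Hence $\beta\le4\vartheta_0\Gamma=\sqrt{\bar\epsilon}\,\Gamma/2$. We now bound $\Gamma$ in two ways.

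First, clipping gives $\Gamma\le2bH$. With Eqn~\eqref{eq:b}, this yields $\beta\le\bar\epsilon H\beta/(32\lambda)$. As $\beta>0$, we must have $\bar\epsilon>1/H$, and so $\bar\epsilon=\epsilon$.

Second, $\Delta_f\ge0$ implies $|d_\mu|\le d_\mu+2\Delta^\star(\cdot,\mu)$. Summing over all times,
\[
\Gamma\le\E_zW_0+2\big(V^\star(z)-V^\mu(z)\big)\le\beta+2H.
\]
Thus $\beta\le\beta/2+\sqrt\epsilon H$, that is, $\beta\le2\sqrt\epsilon H$. Now Eqn~\eqref{eq:b} gives $b_0<\epsilon H/(16\lambda)=b_0$, a contradiction.
\end{proof}

\subsection{From value error to policy loss}

Let $Z=\sum_{t<L}\gamma^t\Delta^\star(x_t,\pi_f(x_t))\ge0$ be the loss of $\pi_f$ over one window.

\begin{lemma}\label{lem:policy}
For every distribution $z\le C\nu$, we have $\E^{\pi_f}_zZ\le\epsilon H/4$.
\end{lemma}

\begin{proof}
Fix a threshold $u$ from (T2). Applying Eqn~\eqref{eq:pass} to the tests $(0,1,\sigma_u)$ and $(0,\phi_0,\pi_f)$ gives
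\[
\E[R_0^{\sigma_u}D_0]-\E[R_0^{\pi_f}D_0]\le4\eta.
\]
Couple the two policies from $x_0\sim\nu$ until the first time $\tau$ at which $\sigma_u$ switches to $\pi_{f^\star}$. On the trajectory of $\pi_f$, the event $\{\tau<L\}$ equals $\{Z>u\}$. Outside this event the two trajectories agree.

On this event, the terms of $D_0$ at times $\tau,\dots,L-1$ sum to at least $0$ under $\sigma_u$, and to at most $-(Z-u)$ under $\pi_f$. Given the history up to $x_\tau$, the remaining terms have mean of magnitude at most $\gamma^L\beta\le b_0$ under each policy. With $F(u)=\E^{\pi_f}(Z-u)_+$, we get
\[
F(u)\le2b_0\,\Prob^{\pi_f}(Z>u)+4\eta.
\]
In particular, $F(0)\le2b_0+4\eta$. For $u\ge2b_0$ we also have $2b_0\Prob^{\pi_f}(Z>u)\le F(u-2b_0)-F(u)$, so $F(u)\le F(u-2b_0)/2+2\eta$. By induction, $F(2\lambda b_0)\le2^{1-\lambda}b_0+4\eta$. Since $2^\lambda\ge2C$ and $4C\eta\le b_0$,
\[
\E^{\pi_f}_zZ\le2\lambda b_0+C\,F(2\lambda b_0)\le2\lambda b_0+2b_0\le4\lambda b_0=\frac{\epsilon H}4.\qedhere
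\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The identity $r+\Delta^\star=V^\star-\gamma PV^\star$ gives
\[
V^\star(\rho)-V^{\pi_f}(\rho)=\E^{\pi_f}_\rho\sum_{t\ge0}\gamma^t\Delta^\star(x_t,a_t).
\]
Split the sum into windows of length $L$. By Assumption~\ref{as:cover}, each window starts from a distribution bounded by $C\nu$. By Lemma~\ref{lem:policy}, the loss is at most $\sum_{j\ge0}\gamma^{jL}\epsilon H/4\le\epsilon H$.
\end{proof}

\end{document}
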